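# What Does a Binary Code Buy? Trading Codes for Dimensions in Box Embeddings of Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings represent a directed graph by the overlaps of axis-parallel boxes. Binary code box embeddings add $k$ codes, each selecting a subset of the dimensions, and two codes are known to suffice for every directed graph. We ask how many dimensions further codes save. We prove that for every $k\ge2$, the dimension which hard boxes need in order to model all directed graphs on $n$ vertices is
$$\Theta\!\left(\frac{n^2}{k+n\log n}+\log n\right).$$
Thus two codes already achieve the sublinear dimension $n/\log n$, and the next $n\log n$ codes gain only a constant factor. Source–target vectors and per-vertex codes both require dimension $\Omega(n)$. The same construction shows that boxes without codes model exactly the graphs with no one-way cycle, in optimal dimension $\Theta(n/\log n)$. Finally, with unlimited fractional codes the worst-case dimension is $\Theta(\log\log n)$ for hard boxes, and exactly $2$ at any positive intersection temperature.

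## 1 Introduction

A geometric model of directed graphs is judged by which graphs it can express and by how many dimensions it uses. Separate source and target vectors express every graph, in a dimension governed by sign rank [3]. In the worst case this is linear in the number $n$ of vertices [2], even for reachability in directed acyclic graphs (DAGs) [8]. Representing undirected graphs by the intersection pattern of boxes also takes linear dimension, since boxicity can reach $\lfloor n/2\rfloor$ [14].

Box embeddings [16, 5] use the volumes of the intersections. Boratko et al. [4] showed that they model a DAG of maximum degree $\Delta$ in $O((\Delta+2)\log n)$ dimensions. Zhang, Boratko, Musco and McCallum [18] showed that they fail on directed cycles, and proposed two remedies. In GBC-Box, each of $k$ global codes selects some dimensions, and an edge is present if some code accepts it. In VBC-Box, each vertex has its own code. Their proofs model every graph in $O(n\log n)$ dimensions with two global codes, and in $O(n^2)$ dimensions with per-vertex codes.

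That theory treats all $k\ge2$ alike, leaving $k$ to be tuned experimentally. In this work we determine the trade-off between codes and dimensions. Our contributions, summarized in Table 1, are as follows:

- We find the worst-case dimension of GBC-Box with hard boxes, up to a constant factor, for every number of binary codes. Two global codes turn out to be asymptotically more economical than one code per vertex.
- We characterize the graphs modeled by plain boxes, and prove that $\Theta(n/\log n)$ dimensions are necessary and sufficient. Lai, Endrullis and Moss [10] obtained the same class using arbitrary finite sets in place of boxes.
- We show that relaxing codes to $[0,1]$ and smoothing the boxes, both done in practice to aid training, each change the optimal dimension.

**Table 1:** Worst-case dimension on $n$ vertices. Boxes are hard unless stated otherwise. The upper bounds for hard boxes hold at all temperatures.

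| Model | Graphs modeled | Dimension |
|---|---|---|
| VBC-Box, any temperatures | all | $\Theta(n)$ |
| Box | no one-way cycle | $\Theta(n/\log n)$ |
| GBC-Box, $k\ge2$ binary codes | all | $\Theta\big(\frac{n^2}{k+n\log n}+\log n\big)$ |
| GBC-Box, unlimited fractional codes | all | $\Theta(\log\log n)$ |
| GBC-Box, unlimited fractional codes, $\tau>0$ | all | $2$ |

## 2 Background

Let $G=(\mathcal V,\mathcal E)$ be a simple directed graph on $n\ge3$ vertices. A *pair* is an ordered pair of distinct vertices. An energy $\mathrm E$ *models* $G$ if, for some threshold $T>0$, the edges are exactly the pairs with $\mathrm E(u,v)<T$. We write $x_+=\max(x,0)$ and $[m]=\{1,\dots,m\}$. All implied constants are absolute.

### 2.1 Box Embeddings and Codes

Let $\mathrm{LSE}_t(a,b)=t\log(\exp(a/t)+\exp(b/t))$ for $t>0$, and $\mathrm{LSE}_0=\max$. In each dimension $i\in[d]$, vertex $v$ has endpoints $v_i^-,v_i^+$. Given temperatures $\tau,\nu\ge0$, the energy in dimension $i$ is
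$$e_i(u,v)=-\log\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-u_i^+,-v_i^+)-\mathrm{LSE}_\tau(u_i^-,v_i^-),\,0\big)}{\mathrm{LSE}_\nu(v_i^+-v_i^-,\,0)}\in[0,\infty].\tag{1}$$
Denominators are required to be positive. The boxes are *hard* if $\tau=\nu=0$. In that case the fraction is $|I_i(u)\cap I_i(v)|/|I_i(v)|$, where $I_i(v)=[v_i^-,v_i^+]$.

With the convention $0\cdot\infty=0$, the three models are
$$\mathrm E_{\rm Box}=\sum_i e_i,\qquad \mathrm E_{\rm GBC}=\min_{j\in[k]}\sum_i B_{ij}e_i,\qquad \mathrm E_{\rm VBC}(u,v)=\sum_i c_i(u)c_i(v)e_i(u,v).$$
The codes $B$ and $c$ are *binary* if their entries lie in $\{0,1\}$, and *fractional* if they may lie anywhere in $[0,1]$.

Let $D(n,k)$ be the least $d$ such that GBC-Box, with hard boxes and $k$ binary codes, models every graph on $n$ vertices. Codes may be repeated, so $D(n,k)$ is nonincreasing in $k$.

### 2.2 Temperatures and Cycles

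We use two observations which are essentially in [18].

**Lemma 1.** *If one of the models above represents $G$ using hard boxes with all $e_i$ finite, then it does so at any temperatures, with the same dimension and codes.*

*Proof.* Lower $T$ slightly so that no pair has energy exactly $T$, and multiply all endpoints by $M$. Since $0\le\mathrm{LSE}_t-\max\le t\log2$, the numerator and denominator in (1) become $M$ times their hard values, plus errors bounded independently of $M$. Hence the energies converge to the hard energies as $M\to\infty$. □

An edge $(u,v)$ is *one-way* if $(v,u)\notin\mathcal E$. A *one-way cycle* is a directed cycle of such edges. Let $\ell_i(v)$ be the logarithm of the denominator in (1). The numerator is symmetric, so $e_i(u,v)$ and $e_i(v,u)$ are finite together, and then
$$e_i(u,v)-e_i(v,u)=\ell_i(v)-\ell_i(u).\tag{2}$$

**Lemma 2.** *At any temperatures, $\sum_i e_i$ cannot model a graph with a one-way cycle.*

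*Proof.* By (2), $\sum_i\ell_i$ strictly decreases along every one-way edge. □

## 3 Limitations on Representational Capacity

### 3.1 Global Codes

We use Warren's theorem [17] in the following form (see [1]): $m$ real polynomials of degree at most $\delta\ge1$ in $q$ variables attain at most $(22\delta m)^q$ sign patterns in $\{-,0,+\}^m$.

**Proposition 1.** *Hard boxes in dimension $d$ with $k$ binary codes model at most $2^{kd+O(nd\log(nkd))}$ graphs on $[n]$.*

*Proof.* There are $2^{kd}$ choices of codes. There are at most $(2n)^{2nd}$ ways to order the endpoints within each dimension, breaking ties arbitrarily. Fix these choices. Each $|I_i(u)\cap I_i(v)|$ is then either zero or a fixed difference of two endpoints.

With $\mu=\exp(-T)$, code $j$ accepts $(u,v)$ if and only if
$$\prod_{i:B_{ij}=1}|I_i(u)\cap I_i(v)|-\mu\prod_{i:B_{ij}=1}|I_i(v)|>0.$$
These are at most $kn^2$ polynomials of degree at most $d+1$ in $2nd+1$ variables. Their signs determine the graph, and Warren's theorem gives the bound. □

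**Corollary 1.** *$D(n,k)=\Omega\big(n^2/(k+n\log n)+\log n\big)$. Without codes, hard boxes need dimension $\Omega(n/\log n)$ for some DAG.*

*Proof.* Let $d=D(n,k)$. We may assume $d\le n$. There are $2^{n(n-1)}$ graphs, so for $k\le n^2$ we have $n(n-1)\le kd+O(nd\log n)$. This gives the first summand, which is less than $1$ when $k>n^2$.

There are only $2^d$ distinct binary codes. Hence, for any $k$,
$$n(n-1)\le d2^d+O(nd(d+\log n)).$$
For large $n$ this forces $d>\log_2n$.

For the last claim, apply Proposition 1 with $k=1$ to the $2^{\binom n2}$ DAGs whose edges respect a fixed order. □

### 3.2 Per-Vertex Codes

Per-vertex codes avoid Lemma 2, but identity (2) still limits them. We use the theorem of Alon, Frankl and Rödl [2] that some $m\times m$ sign matrix is the sign pattern only of real matrices of rank $\Omega(m)$. Sign rank was related to low-rank representations of tournaments in [13].

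**Theorem 2.** *At any temperatures, with binary or fractional codes, the worst-case dimension of VBC-Box is $\Theta(n)$.*

*Proof.* Take such a sign matrix with $m=\lfloor n/2\rfloor$, and orient a complete bipartite graph between sets $P,Q$ according to its entries. Suppose VBC-Box models this graph. For $u\in P$ and $v\in Q$, exactly one of the two energies is below $T$. Both are therefore finite, and the sign of their difference gives the orientation. By (2),
$$\mathrm E_{\rm VBC}(u,v)-\mathrm E_{\rm VBC}(v,u)=\sum_{i=1}^d c_i(u)c_i(v)\big(\ell_i(v)-\ell_i(u)\big).$$
This $P\times Q$ matrix has rank at most $2d$, so $d=\Omega(n)$.

For the upper bound, use one dimension for each vertex $v$. In it, give $v$ the interval $[0,2]$ and all other vertices $[0,1]$. Set $c_v(u)=1$ if $u=v$ or $(u,v)\notin\mathcal E$, and $c_v(u)=0$ otherwise. Edges have hard energy $0$ and non-edges have hard energy $\log2$. Lemma 1 completes the proof. □

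## 4 Method

In this section we match Corollary 1 with two constructions. The first stores the graph in the boxes, and the second stores it in the codes.

### 4.1 Motivation

In dimension $O(n/\log n)$, each interval must carry about $\log n$ bits of the adjacency matrix. To arrange this, we divide the vertices into groups of logarithmic size and let each dimension offer a random pattern on each of many groups. A vertex selects a group, and with it a pattern, by where it places an endpoint.

Groups of logarithmic size go back to Lupanov [11]. Pudlák and Rödl [12] obtained a similar saving when covering bipartite graphs by disjoint unions of bicliques. Matching groups to dimensions that offer the right pattern is the extraction idea of Gillibert, Lachmann and Müllner [7], who used it for the VC-dimension of boxes on a torus.

Two difficulties are particular to our setting. Energies add, so a selection disturbs the groups that were not selected. Also, each vertex has only one box, and the disturbances must even out over *all* pairs, so that one threshold distinguishes two-way edges, one-way edges and non-edges. Even producing a constant on all pairs is delicate: a partition of the complete graph into bicliques needs $n-1$ of them [9].

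### 4.2 Definition

For real $x,y$, let
$$\kappa(x,y)=\begin{cases}\min(|x|,|y|)&\text{if }xy<0,\\0&\text{otherwise.}\end{cases}$$
A *term* is a function $(u,v)\mapsto\kappa(x(u),x(v))$ with $x:\mathcal V\to\mathbb Z$. Its *height* is $\max_v|x(v)|$.

One dimension implements one term. For $\lambda>0$, let
$$I_\lambda(x)=\big[-2^{-\lambda x_+},\ 2^{-\lambda(-x)_+}\big].$$
This interval has length in $[1,2]$. The length of $I_\lambda(x)\cap I_\lambda(y)$ is
$$2^{-\lambda\max(x_+,y_+)}+2^{-\lambda\max((-x)_+,(-y)_+)},$$
and the larger summand is $2^{-\lambda\kappa(x,y)}$. Giving $v$ the interval $I_\lambda(x(v))$ therefore yields a hard energy $e$ with
$$\left|\frac{e(u,v)}{\lambda\log2}-\kappa(x(u),x(v))\right|\le\frac1\lambda.\tag{3}$$

Our main technical result says that sublinearly many terms realize any symmetric ternary pattern exactly, up to an additive constant.

**Proposition 2.** *For each $n$ there are positive integers $C=O(n^{1/6})$ and $d=O(n/\log n)$ with the following property. For every symmetric function $A$ from pairs to $\{0,1,2\}$, there are $d$ terms of height at most $C$ whose sum is $C+A(u,v)$ on every pair.*

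The proof is in Appendix A.

### 4.3 Representational Capacity with Few Codes

**Theorem 3.** *Hard boxes without codes model $G$ if and only if $G$ has no one-way cycle. The worst-case dimension for such graphs is $\Theta(n/\log n)$. The upper bound holds with a threshold depending only on $n$.*

*Proof.* Lemma 2 gives necessity, and Corollary 1 gives the lower bound.

Suppose $G$ has no one-way cycle. Number its vertices $1,\dots,n$ so that every one-way edge $(u,v)$ has $u<v$. Let $A(u,v)$ be the number of non-edges among $(u,v)$ and $(v,u)$, and put
$$H(u,v)=C+A(u,v)+(u-v)_+/n.$$
There are four cases:

- A two-way edge has $H<C+1$.
- A one-way edge has $H=C+1$.
- The reverse of a one-way edge has $H\ge C+1+1/n$.
- Any other pair has $H\ge C+2$.

Implement the $d$ terms of Proposition 2 with $\lambda=4nd$. Add one dimension in which $v$ has the interval $[0,2^{-\lambda v/n}]$. Its energy is exactly $(\lambda\log2)(u-v)_+/n$. By (3),
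$$\left|\frac{\mathrm E_{\rm Box}(u,v)}{\lambda\log2}-H(u,v)\right|\le\frac1{4n}.$$
Thus the threshold $T=(\lambda\log 2)\big(C+1+\frac1{2n}\big)$ models $G$. □

Every nonzero endpoint here is $\pm2^{z}$ for an integer $z$ of $O(\log n)$ bits. In floating point, the embedding therefore occupies $O(n^2)$ bits, which is also optimal.

**Corollary 4.** *$D(n,2)=O(n/\log n)$.*

*Proof.* As in [18], order the vertices and split $G$ into the DAG of forward edges and the DAG of backward edges. Theorem 3 models both with the same threshold. Concatenate the two embeddings, and let each code select one of them. □

### 4.4 Representational Capacity with Many Codes

When codes are plentiful, each can be made responsible for a small part of one out-neighborhood.

**Proposition 3.** *Let $n$ and $s$ be powers of two with $1\le s\le n$. There is a fixed set of $n$ hard boxes in dimension $O(s+\log n)$ which models every graph using at most $3n^2/s+n\log_2n$ binary codes.*

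The proof is in Appendix B. We can now state the full trade-off.

**Theorem 5.** *For all $n\ge3$ and $k\ge2$,*
$$D(n,k)=\Theta\!\left(\frac{n^2}{k+n\log n}+\log n\right).$$
*The upper bound holds at all temperatures.*

*Proof.* The lower bound is Corollary 1. For the upper bound, add isolated vertices so that $n$ is a power of two.

If $k\le8n\log_2n$, apply Corollary 4. Otherwise let $s$ be the least power of two with $s\ge\max(1,6n^2/k)$. Then $s\le n$, and Proposition 3 uses at most $k/2+k/8$ codes in dimension $O(n^2/k+\log n)$.

All $e_i$ are finite in both constructions, so Lemma 1 applies. □

## 5 Fractional Codes

By Theorem 5, no number of binary codes takes hard boxes below dimension $\Omega(\log n)$. The codes learned in [18] are fractional, and we now show that this lowers the floor.

A *test* is a nonnegative linear combination of the energies $e_i$. A set of boxes is *isolating* if all $e_i$ are finite and every pair is the unique minimizer of some test. Subsets of an isolating set are isolating.

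**Lemma 3.** *An isolating set of $n$ boxes models every graph using at most $n^2$ fractional codes.*

*Proof.* For each edge, rescale its test to be below $1$ on that edge and above $1$ on all other pairs. If there are no edges, use instead a large multiple of the sum of the tests of two different pairs, which is positive everywhere. Finally, divide the tests and the threshold $1$ by a common constant, so that all coefficients lie in $[0,1]$. □

### 5.1 Positive Temperature

**Theorem 6.** *Let $\tau>0$ and $\nu\ge0$. With at most $n^2$ fractional codes, GBC-Box models every graph in dimension $2$. Dimension $1$ does not suffice with any number of codes.*

*Proof.* Give $v\in[n]$ the box $[-M,2^v]\times[-M,-2^v]$. The numbers $z(u,v)=2^v-2^u$ are distinct for distinct pairs. Let $\rho(z)=\mathrm{LSE}_\tau(z,0)$, which is strictly convex and has positive derivative.

In the first dimension, the fraction in (1) is
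$$\frac{\mathrm{LSE}_\nu(M+2^v-\rho(z)-\tau\log2,\,0)}{\mathrm{LSE}_\nu(M+2^v,\,0)}.$$
The second dimension is the same with $2^v$ and $z$ negated. Since $\mathrm{LSE}_\nu(y,0)-y\to0$ as $y\to\infty$, letting $M\to\infty$ gives
$$Me_1(u,v)\to\rho(z)+\tau\log2,\qquad Me_2(u,v)\to\rho(-z)+\tau\log2.$$

For a pair with value $z_0$, use the weights $\rho'(-z_0)$ and $\rho'(z_0)$. The function
$$z\mapsto\rho'(-z_0)\rho(z)+\rho'(z_0)\rho(-z)$$
is strictly convex and stationary at $z_0$, so $z_0$ is its unique minimizer. There are finitely many pairs, so the boxes are isolating for large $M$, and Lemma 3 applies.

In dimension $1$, the energy is $(\min_jB_{1j})e_1$. By Lemma 2 it cannot model a one-way triangle. □

### 5.2 Hard Boxes

**Theorem 7.** *With hard boxes and unlimited fractional codes, the worst-case dimension of GBC-Box is $\Theta(\log\log n)$. The upper bound needs at most $n^2$ codes.*

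*Proof.* Appendix C constructs $n$ isolating hard boxes in dimension $O(\log\log n)$, which gives the upper bound.

For the lower bound, let $h=\lceil2\log_2n\rceil$. By Erdős [6a], some undirected graph on $n$ vertices has no clique or independent set of size greater than $h$. Direct its edges both ways, and suppose the result is modeled in dimension $d$.

Every sequence of $N$ reals has a weakly monotone subsequence of length at least $\sqrt N$ [6b]. Applying this $2d$ times gives vertices $v_1,\dots,v_m$, with $m\ge n^{1/4^d}$, along which every endpoint is monotone.

For $a<b<c$ we then have $I_i(v_a)\cap I_i(v_c)\subseteq I_i(v_b)$ in every dimension. Hence
$$e_i(v_b,v_c)\le e_i(v_a,v_c),\qquad e_i(v_b,v_a)\le e_i(v_c,v_a).$$
Codes are nonnegative, so if $v_a$ and $v_c$ are adjacent, then $v_b$ is adjacent to both. Applying this twice shows that $v_a,\dots,v_c$ is a clique.

No edge therefore has $c-a\ge h$, and so $v_1,v_{1+h},v_{1+2h},\dots$ is independent. It follows that $n^{1/4^d}\le m\le h^2$, which gives $d=\Omega(\log\log n)$. □

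In particular, the converse of Lemma 1 fails for GBC-Box: smoothing can reduce the dimension by an unbounded factor.

## 6 Conclusion

We determined how global binary codes trade against dimensions. Up to constant factors, in each dimension a vertex stores $\log n$ bits of the graph and a code stores one bit, down to a floor of $\log n$ dimensions. Fractional codes lower this floor to $\log\log n$, and smoothing lowers it to $2$.

These are worst-case results about exact representation. The constants are large, and we make no claim that gradient descent finds these embeddings. The lower bound in Theorem 5 is proved only for hard boxes and binary codes. The full trade-off in $k$ for fractional codes, or at positive temperature, remains open.

## A Realizing Ternary Patterns with Few Terms

Let $P,Q\subseteq\mathcal V$ be disjoint, and let $\alpha:P\to\mathbb Z_{\ge0}$ and $\beta:Q\to\mathbb Z_{\ge0}$. Take $x=\alpha$ on $P$, $x=-\beta$ on $Q$, and $x=0$ elsewhere. The resulting term equals $\min(\alpha(u),\beta(v))$ between $u\in P$ and $v\in Q$, in either order, and vanishes on all other pairs.

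We first handle the pairs between an arbitrary set and a small set.

**Lemma 4.** *Let $p,r,t$ be positive integers with $p\ge10r^2$ and $|\mathcal V|\,r\exp(-r5^{-t})<1$. Let $P,Q\subseteq\mathcal V$ be disjoint with $|Q|\le rt$, and let $A:P\times Q\to\{0,\dots,4\}$. There are $5r$ terms of height at most $p$ whose sum is $p+A$ between $P$ and $Q$, and zero elsewhere.*

*Proof.* Split $Q$ into possibly empty groups $Q_1,\dots,Q_r$ of size at most $t$. Let $g(v)$ be the index of the group containing $v$. Choose independent, uniformly random functions $\pi_1,\dots,\pi_{2r}:Q\to\{0,\dots,4\}$.

Fix $u\in P$. For $j=1,\dots,r$ in turn, assign to group $j$ the first unused index $i$ such that $\pi_i$ agrees with $A(u,\cdot)$ on $Q_j$. At each step at least $r$ indices are unused, and the values on $Q_j$ are independent of the earlier steps. The step thus fails with probability at most $(1-5^{-t})^r\le\exp(-r5^{-t})$. By a union bound, we can fix the $\pi_i$ so that the assignment succeeds for every $u\in P$.

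For each index $i$ we use two terms, given by $(\alpha_i,\beta_i)$ and $(\alpha_i',\beta_i')$. On $Q$, set
$$\beta_i(v)=5g(v)+\pi_i(v),\qquad\beta_i'(v)=5g(v)+5-\pi_i(v).$$
Both values lie in $[5g(v),5g(v)+5]$. If $u$ left $i$ unused, set $\alpha_i(u)=\alpha_i'(u)=0$. If $u$ assigned $i$ to group $j$, set $\alpha_i(u)=5j+5$ and $\alpha_i'(u)=5j$. In the latter case,
$$\min(\alpha_i(u),\beta_i(v))+\min(\alpha_i'(u),\beta_i'(v))=\begin{cases}10g(v)+5&\text{if }g(v)<j,\\10j+A(u,v)&\text{if }g(v)=j,\\10j+5&\text{if }g(v)>j.\end{cases}$$

These $4r$ terms therefore sum to $A(u,v)+J(g(v))$, where
$$J(g)=10g+\sum_{j\in[r]\setminus\{g\}}\big(10\min(j,g)+5\big)\le10r^2\le p.$$
Their heights are at most $5r+5\le p$. Finally, for each $g\in[r]$, add one term with constant value $p-J(g)$ between $P$ and $Q_g$. □

Lemma 4 handles the pairs that cross a partition, but not those inside a part. We will give the inside pairs nearly the right value using a Reed–Solomon code. Two transverse partitions then correct each other's errors.

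*Proof of Proposition 2.* Let $p$ be the least power of two with $p^6\ge n$ and $p\ge p_0$, where $p_0$ is a large absolute constant. Add vertices, extending $A$ by zero, so that $|\mathcal V|=p^6=O(n)$. Put
$$r=\lfloor\sqrt{p/10}\rfloor,\qquad t=\lfloor\tfrac12\log_5r\rfloor.$$
For large $p_0$ we have $t\ge1$, $rt\le p^3$ and $p^6r\exp(-\sqrt r)<1$. Since $r5^{-t}\ge\sqrt r$, Lemma 4 applies. Also $t=\Omega(\log n)$.

Let $W$ be the set of the $p^3$ polynomials of degree at most $2$ over the field with $p$ elements. Identify $\mathcal V$ with the grid $W\times W$. Two distinct vertices in a common row or column differ in exactly one polynomial. Let $h(u,v)\in\{0,1,2\}$ be the number of field elements at which those two polynomials agree.

*Inside rows.* Order the field arbitrarily, and label the members of each row by their varying polynomial $f$. For each row and each two field elements $z,c$, take the term equal to $1$ between the members with $f(z)=c$ and those with $f(z)>c$. These $p^5$ terms sum to $p-h(u,v)$ on pairs in a common row, and to zero elsewhere.

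*Across rows.* Let $A_1$ be any symmetric function with values in $\{0,\dots,4\}$ on the pairs in different rows. Order the rows, and split each into at most $2p^3/(rt)$ sets $Q$ of size at most $rt$. Apply Lemma 4 to each $Q$, with $P$ the union of the earlier rows. Every two vertices in different rows are treated exactly once. We obtain at most
$$p^3\cdot\frac{2p^3}{rt}\cdot5r=\frac{10p^6}{t}$$
terms, which sum to $p+A_1$ across rows and to zero inside rows.

Repeat both steps for columns, with a function $A_2$ in place of $A_1$. Choose the two functions as follows.

| Position of the pair | Sum of all terms | Choice |
|---|---|---|
| different rows and columns | $(p+A_1)+(p+A_2)$ | $A_1=A,\ A_2=0$ |
| same column | $(p+A_1)+(p-h)$ | $A_1=A+h$ |
| same row | $(p-h)+(p+A_2)$ | $A_2=A+h$ |

All chosen values lie in $\{0,\dots,4\}$, and in every case the sum is $2p+A$. Set $C=2p$. We have used at most $2p^5+20p^6/t=O(n/\log n)$ terms, each of height at most $p$. Adding zero terms makes their number depend only on $n$. □

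## B Storing a Graph in Binary Codes

Call a family of subsets of a set $X$ *separating* if, for all $x\in X$ and $y,z\in X\setminus\{x\}$, some member contains $x$ and avoids $y$ and $z$. A uniformly random subset does this for a given triple with probability at least $1/8$. By a union bound, there is a separating family of size $O(\log|X|)$. We may also take it to be closed under complements.

*Proof of Proposition 3.* Write $n=2^L$ and $s=2^\sigma$, and identify $\mathcal V$ with $\{0,1\}^L$. The first $L-\sigma$ bits of a vertex form its *head*, and the other positions are *tail* positions.

To a set $S\subseteq\mathcal V$ we associate a dimension with interval $[0,2]$ on $S$ and $[0,1]$ elsewhere. Its energy is $\log2$ if $u\notin S$ and $v\in S$, in which case we say that $S$ *rejects* $(u,v)$. Otherwise its energy is zero. With $T=\frac12\log2$, a code accepts exactly the pairs that none of its sets rejects.

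*Blocks.* For each level $\ell\in[L]$, put
$$\sigma_\ell=\max\big(0,\min(\sigma-\lceil\ell/2\rceil,\ L-\ell)\big).$$
An *$\ell$-block* consists of all vertices with a given first $L-\sigma_\ell$ bits. Its members share their head and their first $\ell$ bits.

Given $u$, the vertices that first differ from $u$ in position $\ell$ split into
$$2^{L-\ell-\sigma_\ell}\le1+(n/s)2^{-\lfloor\ell/2\rfloor}$$
$\ell$-blocks. Summing over $\ell$, we have partitioned $\mathcal V\setminus\{u\}$ into at most $L+3n/s$ blocks. It suffices to find, for each $u$, each block $Q$ of this partition and each $N\subseteq Q$, a code accepting exactly $\{u\}\times N$.

*Dimensions.* We use four families of sets.

1. A separating family on $\mathcal V$, closed under complements.
2. The preimages in $\mathcal V$ of a separating family on the heads.
3. For each $\ell$ with $\sigma_\ell\ge1$, all sets obtained by prescribing bit $\ell$ and the last $\sigma_\ell$ bits.
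4. For each $\ell$ with $\sigma_\ell\ge1$ and each tail position $i$, all sets obtained by prescribing bits $\ell$ and $i$.

The first two families have size $O(L)$. The third has size at most $\sum_{\ell\ge1}2s\,2^{-\lceil\ell/2\rceil}=4s$. Since $\sigma_\ell\ge1$ implies $\ell\le2\sigma$, the fourth has size at most $8\sigma^2=O(s)$.

*Codes.* Fix $u$, an $\ell$-block $Q$ of its partition, and $N\subseteq Q$. Select every set that contains $u$ or is disjoint from $N$. No pair in $\{u\}\times N$ is rejected.

If $(u',v')$ is a pair with $u'\ne u$, family 1 has a set containing $u$ and $v'$ but not $u'$. This set is selected and rejects the pair.

It remains to reject $(u,w)$ for each $w\notin N\cup\{u\}$. For this we need a set that contains $w$ and avoids $N\cup\{u\}$. If $\sigma_\ell=0$, then $|N|\le1$, and family 1 provides one. If the head of $w$ differs from the heads of both $u$ and $Q$, family 2 provides one.

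Otherwise $\sigma_\ell\ge1$, and $w$ shares its head with $u$ or with $Q$. Exactly one of $\{u\}$ and $Q$ agrees with $w$ in bit $\ell$. Call it $Z$. Then $Z$ has the same head as $w$. This is immediate if $\ell$ is a head position, and if it is not, then $u$ and $Q$ have equal heads. There are two cases.

- If $w\notin Z$, then $w$ differs from all of $Z$ in some tail position $i$. The set $\{x:x_\ell=w_\ell,\ x_i=w_i\}$ of family 4 contains $w$ and avoids $Q\cup\{u\}$.
- If $w\in Z$, then $Z=Q$. The level-$\ell$ set of family 3 that contains $w$ meets $Q\cup\{u\}$ only in $w$.

In both cases $(u,w)$ is rejected. □

## C Isolating Hard Boxes

For $f:\mathcal V\to\mathbb R$, the intervals $[0,\exp f(v)]$ give the hard energy
$$e_f(u,v)=(f(v)-f(u))_+.$$
We call a family of functions isolating if the resulting boxes are. We show that the number of vertices can be squared at the cost of a constant number of dimensions. Similar doubly exponential growth occurs in Spencer's scrambling families of orders [15].

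Tests can be applied in sequence. Suppose that minimizing $\theta_1$, breaking ties by $\theta_2$, and breaking the remaining ties by $\theta_3$ leaves a single pair. Then that pair uniquely minimizes the test $\theta_1+\delta\theta_2+\delta^2\theta_3$ for small $\delta>0$.

**Lemma 5.** *If $[m]$, with $m\ge2$, has an isolating family of $d$ functions, then $[m]^2$ has one of at most $d+22$ functions.*

*Proof.* Let $\mathcal F$ be the given family, and put $M=m^3$. On vertices $(a,b)\in[m]^2$, use the following functions, with all choices of signs:

- $f^\varepsilon(a,b)=f(a)+\varepsilon f(b)$ for $f\in\mathcal F$, where $\varepsilon>0$ is chosen below;
- the two functions $\pm a$;
- the four functions $\pm b\,2^{\pm a}$;
- the sixteen functions $\pm Ma\pm g$, for $g\in\{b,b^2,ab,ab^2\}$.

Any two values of such a $g$ differ by less than $M$. We isolate the pair $((a_0,b_0),(a_1,b_1))$ among all pairs $((a,b),(a',b'))$.

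*Case $a_0=a_1$.* First minimize $e_a+e_{-a}=|a-a'|$, which leaves the pairs with $a=a'$. On these, $e_{f^\varepsilon}=\varepsilon e_f(b,b')$. The coefficients of the test for $(b_0,b_1)$ therefore leave the pairs with $(b,b')=(b_0,b_1)$.

Let $\eta=\operatorname{sign}(b_1-b_0)$. On the remaining pairs,
$$2^{-a_0}e_{\eta b2^a}+2^{a_0}e_{\eta b2^{-a}}=|b_1-b_0|\,(2^{a-a_0}+2^{a_0-a}),$$
which is minimized only at $a=a_0$. This case works for every $\varepsilon>0$.

*Case $a_0\ne a_1$.* Set $\varepsilon=0$ for the moment, and let $\eta=\operatorname{sign}(a_1-a_0)$. First minimize
$$e_{-\eta Ma+b}+e_{-\eta Ma-b},$$
which vanishes exactly when $\eta(a'-a)>0$. In particular $a\ne a'$ on the remaining pairs, and $e_{f^0}=e_f(a,a')$. The coefficients of the test for $(a_0,a_1)$ then leave the pairs with $(a,a')=(a_0,a_1)$.

On these pairs,
$$e_{\eta Ma\pm g}=M|a_1-a_0|\pm\big(g(a_1,b')-g(a_0,b)\big).$$
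Both signs are available. So for every $\Gamma$ in the linear span of $b,b^2,ab,ab^2$, some test equals $\Gamma(a_1,b')-\Gamma(a_0,b)$ plus a constant on these pairs. By linear interpolation in the first variable, choose $\Gamma$ with
$$\Gamma(a_1,y)=y^2-2b_1y,\qquad\Gamma(a_0,y)=-(y^2-2b_0y).$$
The test equals $(b'-b_1)^2+(b-b_0)^2$ plus a constant, so only the desired pair remains.

Combine these three tests into one. It has the desired unique minimizer at $\varepsilon=0$, and hence, by continuity, for all small $\varepsilon>0$. There are finitely many pairs, so one $\varepsilon>0$ serves them all. □

On two vertices, the functions $v$ and $-v$ are isolating. Applying Lemma 5 a total of $\lceil\log_2\log_2n\rceil$ times, and discarding surplus vertices, gives $n$ isolating hard boxes in dimension at most $2+22\lceil\log_2\log_2n\rceil$. This completes the proof of Theorem 7.
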